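# How Slow is the k-means Method on a Grid?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Har-Peled and Sadri proved that the k-means method stops within $dn^5M^2$ steps on $n$ points of the grid $\{1,\dots,M\}^d$. We give lower bounds in the same three parameters, valid when $n$ and $d$ exceed a fixed polynomial in $\log(ndM)$ and the initial clustering is chosen adversarially. Up to polylogarithmic factors, the method can take $dn^2M^2$ steps with two centers, and $dn^3M^2$ steps with polylogarithmically many centers. We also show that two centers never need more than $O(dn^2M^2)$ steps. Thus the exponents of $d$ and $M$ in the grid bound are optimal, while the exponent of $n$ is exactly 2 for two centers and lies between 3 and 4 in general. The lower bounds hold even for binary vectors.

## 1 Introduction

Let $X\subset\mathbb R^d$ consist of $n$ points. For $S\subseteq X$, write $c(S)$ for its centroid and $\psi(S,z)=\sum_{x\in S}\|x-z\|^2$. The *cost* of a clustering $\mathcal S=(S_1,\dots,S_k)$ is $\phi(\mathcal S)=\sum_j\psi(S_j,c(S_j))$, and its *centers* are the centroids $c(S_j)$. The k-means method [9] lowers the cost by local search.

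**Definition 1.1** *A point is* misclassified *if some center is strictly closer to it than its own. A* step *gives every point to a closest center and then recomputes the centroids, discarding empty clusters. The* k-means method *starts from a given clustering and takes steps as long as some point is misclassified.*

Without assumptions on the input, the method is slow. Arthur and Vassilvitskii [1] constructed inputs that need $2^{\Omega(\sqrt n)}$ steps, and Vattani [13] obtained $2^{\Omega(n)}$ in the plane. Both papers also show that a small spread $\Delta$ (largest distance divided by smallest) does not ensure fast convergence. The survey [2] describes these results.

Bounded integer coordinates do ensure it. For $X\subseteq\{1,\dots,M\}^d$, which covers images and binary feature vectors, Har-Peled and Sadri [6, Theorem 4.1] bound the number of steps by $dn^5M^2$. A small refinement of their argument gives $O(dn^4M^2)$, a bound quoted in [12].

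The exponential constructions do not tell us how accurate these bounds are. Vattani's gadgets, for example, grow geometrically. Only $O(\log M)$ of them fit in the grid, and they make no use of additional points or dimensions. We know of no earlier lower bound that matches the grid bound in any of its parameters.

**Our contribution.** Let $M\ge2$ and $\ell=\log_2(ndM)$, and let $K$ be a sufficiently large absolute constant. We prove the following.

- If $d\ge K\ell^4$ and $n\ge K\ell^8$, the method can take $\Omega(dn^2M^2/\ell^{20})$ steps with **two** centers on at most $n$ grid points (Theorem 4.1).
- With two centers it always stops after $O(dn^2M^2)$ steps (Theorem 6.1).
- If $d\ge K\ell^4$ and $n\ge K\ell^{20}$, it can take $\Omega(dn^3M^2/\ell^{56})$ steps with $O(\ell^4)$ centers on at most $n$ grid points (Theorem 5.1).

The points in our constructions are distinct and no ties occur. We have not optimized the powers of $\ell$.

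As in [1, 13], we use levels that repeatedly restart one another. Here, however, wasting a constant factor of the cost at each level would ruin the exponents. In Section 2 we build an abstract counter whose overhead, over all levels together, is polynomial in the number of levels. Section 3 prepares its translation into grid points. In Section 4 the counter is stored in the coordinate sums of two clusters. In Section 5 its low levels are stored in the *sizes* of the clusters, which gains another factor of nearly $n$. Section 6 contains the upper bounds, and Section 7 discusses what remains open.

## 2 A Counter with Small Overhead

In this section we study a process on a graph in which each edge moves to its higher endpoint, thereby raising that endpoint further.

**2.1 Networks.** Fix an integer $h\ge0$. The *unit* of level $i$ is $\delta_i=3^{\min(i,h)}$, so $\delta_{i-1}/\delta_i\in\{1/3,1\}$.

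**Definition 2.1** *A* network *is a graph in which each vertex $p$ has a level $i(p)\ge0$ and a bias $b_p\in\delta_{i(p)}\mathbb Z$, and each edge $e$ has a positive integer weight $w_e$. The levels of the endpoints of $e$ differ by at most one, and $i(e)$ is the larger of them. The* force *of $e$ at its endpoint $p$ is*
$$f_{e,p}=w_e\,3^{i(e)-i(p)}\,\delta_{i(p)}.$$
*In a* state*, each edge is* held *by one of its endpoints. Its sign $\sigma_{e,p}$ is $+1$ at the holder and $-1$ at the other endpoint. The* height *of $p$ is*
$$y_p=b_p+\sum_{e\ni p}\sigma_{e,p}f_{e,p}.$$
*A* run *is an infinite sequence of states such that, for every edge $e=pq$, if $y_p(t)-y_q(t)>\delta_{i(e)}$ then $p$ holds $e$ at time $t+1$.*

When two heights are within one unit, a run may choose either holder. This freedom will absorb the errors of the geometric realization.

**2.2 The construction.** Set
$$W_i=20+i,\qquad H_1=200,\qquad H_{i+1}=H_i+W_i+W_{i+1}+10,\qquad J_i=W_i+3W_{i+1}-5 .$$
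Level 0 has *main vertices* $A_0,Q_0$, joined by a *main edge* $A_0Q_0$ of weight 98. Each level $i\ge1$ has main vertices $A_i,B_i,C_i,Q_i$ and the following main edges.

| Edges | Weight |
|---|---|
| $A_iB_i$ | $J_i+2(H_i+W_i-5)$ |
| $B_iC_i$ | $J_i+(H_i+W_i-5)$ |
| $C_iQ_i$ | $J_i$ |
| $A_iA_{i-1},\ B_iA_{i-1},\ C_iA_{i-1}$ | $H_i$ |
| $B_iQ_{i-1},\ C_iQ_{i-1},\ Q_iQ_{i-1}$ | $W_i$ |

The endpoint written first is the *owner* of the edge. Unlike the holder, the owner never changes.

The network $G_i(\alpha,\beta)$, with *inputs* $\alpha,\beta\in\{\pm1\}$, consists of levels $0,\dots,i$. In it, $A_i$ has bias $3H_{i+1}\alpha\delta_i$ and $Q_i$ has bias $3W_{i+1}\beta\delta_i$. The other main vertices have bias zero.

The vertices $A_i,B_i,C_i$ are called *sliders*, and we attach some leaves to each of them. The *amplitude* of a main vertex $p$ of level $i$ is $\bar y_p=|b_p|+\sum_{e\ni p}f_{e,p}$, computed in $G_i$ with the leaves included. Process the sliders in the order $A_0,C_1,B_1,A_1,C_2,\dots$. For a slider $p$ of level $i$, let $D_p\delta_i$ be the largest amplitude at the other end of a main edge owned by $p$. Let $R_p$ be the even integer with
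$$D_p-20\le R_p<D_p-18. \tag{2.1}$$
Attach to $p$ a set of $R_p$ leaves of level $i$, called *pins*, with biases $\pm(9+2j)\delta_i$ for $1\le j\le R_p/2$. Their edges have weight 1 and are owned by $p$. This completes the construction.

Since $H_i=O(i^2)$, the amplitudes at level $i\geq 1$ are $O(i^3)\delta_i$. Hence there is a $\Lambda=O((L+1)^4)$, independent of $h$, such that
$$G_L\text{ has at most }\Lambda\text{ vertices, and }\ |b_p|+\sum_{e\ni p}f_{e,p}\le\Lambda\delta_{i(p)}\ \text{ for all }p. \tag{2.2}$$
The graph has a proper coloring $\chi$ with colors $0,\dots,8$: color each main vertex by its letter and the parity of its level, and give the pins the ninth color.

We will use two structural facts. First, the network has a *mirror symmetry*. Reversing all signs and both inputs, and exchanging pins of opposite bias, negates all heights and maps runs to runs.

Second, call levels $0,\dots,i-1$ the *lower part* of $G_i$. Let $\alpha'$ be the sum of the signs at $A_{i-1}$ of its three level-$i$ edges, and define $\beta'$ in the same way at $Q_{i-1}$. These edges contribute $3H_i\alpha'\delta_{i-1}$ and $3W_i\beta'\delta_{i-1}$ to the two heights. So, as long as $\alpha',\beta'\in\{\pm1\}$ stay constant, the lower part follows a run of $G_{i-1}(\alpha',\beta')$.

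**2.3 The behavior of one level.** When discussing level $i$, we measure heights and amplitudes in units of $\delta_i$. A main vertex is *parked high* if $y_p=\bar y_p$, and *parked low* if $y_p=-\bar y_p$.

**Lemma 2.1** *For $i\ge1$, the amplitudes of $Q_{i-1},Q_i,A_{i-1},C_i,B_i,A_i$ increase in this order with gaps larger than 2, and $\bar y_{A_{i-1}}\ge200$. In a run of $G_i$, $i\ge0$, the edges owned by a parked vertex of level $i$ keep their holders in the next step, provided the inputs of the lower part (if any) are $\pm1$.*

*Proof.* We have $\bar y_{Q_i}=161+8i$ and $\bar y_{Q_{i-1}}\le153+8i$. The input of $A_{i-1}$ alone gives $\bar y_{A_{i-1}}\ge H_i\ge150+50i$. Every slider $p$ of level $i$ has $\bar y_p\ge R_p+200\ge D_p+180$. This proves the first claim.

The pins of $p$ have heights of absolute value at most $R_p+10$. So a vertex parked high, which holds all its edges, is more than one unit above the other end of every edge it owns. The case of a vertex parked low is symmetric. ∎

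The *main force* on a main vertex is its height minus the contribution of its pins. The pins nearly reproduce the previous height of a slider, so a small main force moves it slowly over a long distance.

**Lemma 2.2** *Let a slider with $R$ pins have heights $y$ and $y^+$ at times $t$ and $t+1$ of a run, and main force $F$ at time $t+1$, all in its own unit.*

1. *If $y>R+11$, the slider holds all its pin edges at time $t+1$.*
2. *If $F\ge35$, then $y^+\ge\min(y+22,\,R+32)$.*
3. *If $F\ge45$, then $y^+\ge\min(y,0)+42$.*
4. *If $F=5$ and $0\le y\le R+10$, then $\max(y-8,2)\le y^+\le\max(y-2,8)$.*

*Proof.* A pin of bias $b$ has height $b\pm1$. At time $t+1$ its edge is therefore held by the slider if $y>b+2$, and by the pin if $y<b-2$. This gives (1).

For $y\ge0$, the slider gets the edges of all negative pins. It gets that of the $j$th positive pin if $2j<y-11$, and does not if $2j>y-7$. By this and its mirror image, the pins contribute within 3 of
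$$g(y)=\operatorname{sgn}(y)\min\bigl(R,\max(0,|y|-10)\bigr).$$
Thus $|y^+-g(y)-F|\le3$, which gives (4). Parts (2) and (3) follow from $g(y)\ge\min(y-10,R)$ and $g(y)\ge\min(y,0)$. ∎

The weights were chosen to give the following two properties of $G_i$, which follow by substitution.

**(F1)** If $\alpha=1$, the main force on $A_i$ is at least 45 in every state. Indeed, $3H_{i+1}-w_{A_iB_i}-H_i=45$ for $i\ge1$, and $3H_1-98>45$.

**(F2)** Let $i\geq1$ and $Z\in\{B_i,C_i,Q_i\}$, with $\beta=1$ if $Z=Q_i$. If $Z$ holds exactly those main edges that it owns, its main force is 5. If it then loses $ZQ_{i-1}$, its main force becomes $5-2W_i\le-35$.

**2.4 Counting.** For $s=\pm1$, define the *rest state* $\mathcal R_i^s$ of $G_i$ recursively. Edges owned by $A_i$ or $C_i$ have sign $s$ at their owner. Edges owned by $B_i$ or $Q_i$ have sign $-s$ at their owner. The lower part is in state $\mathcal R_{i-1}^{-s}$. In $\mathcal R_i^s$ the inputs of the lower part are $(\alpha',\beta')=(-s,s)$.

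Changing $\alpha$ starts the counter, and $Q_i$ reports that it has finished by changing sign.

**Lemma 2.3** *Let $i\ge0$ and $s=\pm1$.*

*(a) A run of $G_i(s,\beta)$ that starts in $\mathcal R_i^s$ stays there. In this state $y_{A_i}=s\bar y_{A_i}$. Moreover, $y_{Q_i}=-s\bar y_{Q_i}$ if $\beta=-s$, and $y_{Q_i}=-s(2W_i-5)$ if $\beta=s$.*

*(b) A run of $G_i(s,s)$ that starts in $\mathcal R_i^{-s}$ reaches $\mathcal R_i^s$, and needs at least $3^i$ steps to do so. At all earlier times, $s\,y_{Q_i}\ge5$.*

*Proof.* We use induction on $i$.

(a) The heights follow from the definitions. The sliders of level $i$ are parked, so Lemma 2.1 applies to the edges they own. For $i\ge1$, the lower part is stationary by induction. The edge $Q_iQ_{i-1}$ keeps its holder because $s\,y_{Q_i}\le-35$ and $s\,y_{Q_{i-1}}>0$.

(b) By symmetry, let $s=1$. For $i=0$, the vertex $Q_0$ is parked high until $A_0$ takes the edge $A_0Q_0$. This must happen, since by (F1) and Lemma 2.2(2) the height of $A_0$ climbs to at least $R_{A_0}+32\ge\bar y_{Q_0}+12$. One step before it happens, $y_{A_0}\ge\bar y_{Q_0}-1>R_{A_0}+11$. So $A_0$ also holds all its pin edges when it takes $A_0Q_0$, and the state is $\mathcal R_0^{+1}$.

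For $i\ge1$, write $A,B,C,Q$ for the main vertices of level $i$, and $A',Q'$ for $A_{i-1},Q_{i-1}$. The run has three *rounds*, with $(Y,Z)$ equal to $(A,B)$, $(B,C)$ and $(C,Q)$ in turn. The other two main vertices of level $i$ are *idle* in the round. We show that rounds 1 and 3 start in the following situation, and round 2 in its mirror image.

- The lower part is in $\mathcal R_{i-1}^{+1}$ with inputs $(1,-1)$. Thus $A'$ is parked high and $Q'$ is parked low.
- $Z$ is parked high, and the idle vertices are parked. On the path $A,B,C,Q$, the predecessor of $Y$ and the successor of $Z$, when they exist, are parked low.
- $Y$ has main force at least 35 and does not hold $YA'$. If $Y\ne A$, then $Y$ holds $YQ'$ and $y_Y>y_{Q'}+1$.

This is the situation at time 0. Consider a round that starts this way, and let it end when $Z$ loses $ZQ'$. We claim that the round ends, and that the only other main edges of level $i$ that change hands in it are $YA'$ and $YZ$, once each. The argument is an induction on time. Each estimate below assumes that no other change has occurred so far, and together they exclude such a change in the next step.

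*The idle vertices.* The edges they own are covered by Lemma 2.1. The only other edge that can meet an idle vertex joins $Z$ to its successor. It keeps its holder because, as shown below, $y_Z\ge2$ until the round ends. So the idle vertices remain parked.

*$Y$ overtakes $A'$ and $Z$.* Each $T\in\{A',Z\}$ stays parked high until $Y$ takes $YT$, by part (a) for $A'$ and by Lemma 2.1 for $Z$. By Lemma 2.2(2), $Y$ climbs to at least $R_Y+32\ge\bar y_T+12$, so it does take $YT$. One step earlier we have $y_Y\ge\bar y_T-1$. By Lemma 2.2(2) again, $y_Y\ge\bar y_T+12$ from the moment it takes $YT$ onward, so $Y$ keeps this edge.

If $Y\ne A$, it also keeps $YQ'$. Until $Y$ takes $YA'$, the vertex $Q'$ is parked low and $Y$ stays more than one unit above it, by Lemma 2.2(2). Afterwards $y_Y>\bar y_{A'}>\bar y_{Q'}+1$.

By the gaps in Lemma 2.1, the target $T$ of smaller amplitude is overtaken no later than the other. One step before the other is overtaken, $y_Y\ge D_Y-1>R_Y+11$. So $Y$ then gets all its edges, and is parked high from that time on.

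*The lower part runs.* Let $t_1$ be the time at which $Y$ takes $YA'$. The inputs of the lower part become $(-1,-1)$. By induction it reaches $\mathcal R_{i-1}^{-1}$ after at least $3^{i-1}$ further steps, and $y_{Q'}<0$ until then. It then stays in that state, with
$$y_{Q'}=(2W_{i-1}-5)\,\delta_{i-1}/\delta_i>11 .$$

*$Z$ waits.* Let $t_2$ be the time at which $Y$ takes $YZ$. By (F2), the main force on $Z$ becomes 5. If $Z=Q$, its height is simply 5.

Otherwise $Z$ is a slider, and we must check that it stays above $A'$ while both descend. Here $\bar y_Z>\bar y_{A'}$, so $t_2\ge t_1$. We have
$$y_Z(t_2)=R_Z+5\ge\bar y_{A'}-15,\qquad y_{A'}(t_1)=\bar y_{A'}-6H_i\delta_{i-1}/\delta_i\le\bar y_{A'}-400 .$$
The mirror images of (F1) and Lemma 2.2(3), converted to the unit $\delta_i$, give
$$y_{A'}(t+1)\le\max(y_{A'}(t),0)-14\qquad(t\ge t_1). \tag{2.3}$$
Since $\bar y_{A'}\ge200$, at time $t_2$ we have $2\le y_Z\le R_Z+10$ and $y_Z\ge y_{A'}+2$. Lemma 2.2(4) and (2.3) preserve these inequalities. Hence $Z$ keeps $ZA'$, and unless the round ends first, $y_Z$ sinks into $[2,8]$ and stays there.

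*The round ends.* The vertex $Z$ cannot lose $ZQ'$ while it is parked or while $y_{Q'}<0$. It must lose it once $y_Z\le8$ and $y_{Q'}>11$. So the round ends, and only after $Y$ is parked and the lower part has finished. This proves the claim.

At that moment the lower part is in $\mathcal R_{i-1}^{-1}$ with inputs $(-1,1)$, and the main force on $Z$ is at most $-35$ by (F2). One step earlier, $y_Z\le\bar y_{Q'}+1$. If $Z$ is a slider, the mirror image of Lemma 2.2(2) now gives $y_Z<\bar y_{Q'}-1=y_{Q'}-1$. This is the mirror image of the starting situation, for the next pair $(Y,Z)$.

After round 3, the vertices $A$ and $C$ are parked high, $B$ is parked low, $Q$ has lost $QQ'$, and the lower part is in $\mathcal R_{i-1}^{-1}$. This state is $\mathcal R_i^{+1}$. At all earlier times $Q$ held $QQ'$ and had height at least 5. Each round lasted at least $3^{i-1}$ steps. ∎

## 3 From Networks to Grid Points

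In this section we collect the tools shared by the two constructions. From here on, heights are again measured as in Definition 2.1, and $G$ denotes $G_L(1,1)$.

**Definition 3.1** *A multiset $X_0$* simulates *$G$ if the states of $G$ can be represented by distinct clusterings of $X_0$ so that the following holds. In each of these clusterings every point has a unique closest center, and one step leads to the clustering of a state that is allowed to come next in a run.*

The next lemma removes repeated points and fits the coordinates into the grid. It adapts the idea, used in [1] to reduce the spread, of splitting a point into copies whose displacements cancel.

**Lemma 3.1** *Suppose that a multiset $X_0$ of $n_0$ points in $\{-3M,\dots,3M\}^{d_0}$ simulates $G$ with $k$ clusters, and that $d\ge12(d_0+1+\lceil\log_2n_0\rceil)$. Then there are $12n_0$ distinct points in $\{1,\dots,M\}^d$ and an initial $k$-clustering from which the method takes at least $3^L$ steps, without ties.*

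*Proof.* Start $X_0$ from the clustering of $\mathcal R_L^{-1}$. The resulting sequence of states, continued as a constant sequence after the method stops, is a run. By Lemma 2.3(b), the method takes at least $3^L$ steps on $X_0$.

Number the elements of $X_0$. Encode an element $x$ by blocks of twelve entries from $\{0,\dots,M-1\}$, as follows.

- For each coordinate $x_j$, use a block with sum $x_j+3M$. It exists because $6M\le12(M-1)$.
- Add a marker block $(1,0,\dots,0)$.
- For each binary digit of the number of $x$, add $(1,0,0,\dots,0)$ or $(0,1,0,\dots,0)$, according to the digit.

Replace $x$ by the twelve vectors obtained by rotating all blocks simultaneously. The marker identifies the rotation, and the digits then identify $x$. So all $12n_0$ vectors are distinct.

The centroid $\pi(x)$ of the twelve copies is constant on each block, and $\pi$ extends to an affine map with $\|\pi(x)-\pi(c)\|^2=\|x-c\|^2/12$. For a copy $\tilde x$, the vector $\tilde x-\pi(x)$ has sum zero on each block. Therefore
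$$\|\tilde x-\pi(c)\|^2=\|\tilde x-\pi(x)\|^2+\|x-c\|^2/12 .$$
If all copies of each $x$ are placed in the cluster of $x$, the centers are the images under $\pi$ of the old centers, and each copy chooses the same cluster as $x$. The two executions thus agree. Finally, pad with zeros to dimension $d$ and add 1 to every entry. ∎

**Parameters.** Fix $n,d,M$ with $d\ge K\ell^4$. Choose an integer $\Lambda=\Theta(\ell^4)$ such that (2.2) holds for all $L\le3\ell$. Let
$$a_1=\lfloor\log_3M\rfloor,\qquad a_2=\Bigl\lfloor\log_3\frac d{48\Lambda}\Bigr\rfloor\ge1,\qquad r=2a_1+a_2 ,$$
so that $3^r=\Theta(dM^2/\Lambda)$ and $3^r\le dM^2$.

For $0\le j\le r$, there is an integer vector of squared length $3^j$ with at most $3^{a_2}$ nonzero entries, each at most $M$. Indeed, put $a=\min(a_1,\lfloor j/2\rfloor)$ and take $3^{j-2a}$ entries equal to $3^a$.

Given $h$ and $L\le3\ell$, define the multiplicities
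$$m_i=3^{\lceil\max(0,\,i-h-r)/2\rceil},$$
and abbreviate $m_p=m_{i(p)}$ and $m_e=m_{i(e)}$. The number $3^i/(\delta_im_i^2)$ is a power of 3 between 1 and $3^r$. We can therefore give every vertex $p$ two vectors $v_p,z_p$ of the above kind, with all supports disjoint, such that
$$\|v_p\|^2=\frac{3^{i(p)}}{\delta_{i(p)}m_p^2},\qquad \|z_p\|^2=3^r .$$
They use $d_0\le2\Lambda3^{a_2}\le d/24$ coordinates. So the dimension condition of Lemma 3.1 holds whenever $n_0\le n$.

For an endpoint $p$ of $e$, let $\xi_{e,p}=3^{i(e)-i(p)}m_p/m_e$. Since $m_i/m_{i-1}\in\{1,3\}$, we have $\xi_{e,p}\in\{1,3\}$. By substitution,
$$w_em_e\,\xi_{e,p}=\frac{m_pf_{e,p}}{\delta_{i(p)}}, \tag{3.1}$$
$$\xi_{e,p}\,m_p\|v_p\|^2=\frac{3^{i(e)}}{m_e\delta_{i(p)}}. \tag{3.2}$$

## 4 Lower Bound Construction for Two Clusters

Here we take $h=0$, so all units equal 1. Let $z$ be any one of the vectors $z_p$. For an edge $e=pq$, put
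$$x_{e,p}=\xi_{e,p}v_p-\xi_{e,q}v_q=-x_{e,q}.$$
A state is represented by the clustering $(S,-S)$, where $S$ contains:

- for every edge $e$, $9w_em_e$ copies of $x_{e,p}$, where $p$ is the holder of $e$;
- for every vertex $p$, $|9b_p+\chi(p)|\,m_p$ copies of $z+\operatorname{sgn}(9b_p+\chi(p))\,v_p$;
- $18\Lambda m_L$ copies of $z$.

Points of the last two kinds are *anchors*. The multiset $X_0=S\cup(-S)$ does not depend on the state. Its coordinates lie in $[-3M,3M]$, and by (2.2) it has at most $88\Lambda^2m_L$ points.

**Lemma 4.1** *$X_0$ simulates $G$.*

*Proof.* Let $N_0\ge18\Lambda m_L$ be the number of anchors in $S$. By (3.1), the points of $S$ sum to
$$u=N_0z+\sum_p(9y_p+\chi(p))\,m_pv_p .$$
The centers are $\pm u/|S|$, so a point $x$ strictly prefers the first exactly when $\langle x,u\rangle>0$. For an anchor, this product is at least $3^r(N_0-(9\Lambda+8)m_L)>0$. Thus the anchors and their negatives never move.

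For $e=pq$, (3.2) gives
$$\langle x_{e,p},u\rangle=\frac{3^{i(e)}}{m_e}\bigl(9(y_p-y_q)+\chi(p)-\chi(q)\bigr).$$
Heights are integers and $1\le|\chi(p)-\chi(q)|\le8$. So this number is never zero, and it is positive if $y_p>y_q$. The next clustering therefore represents a state allowed by Definition 2.1. ∎

**Theorem 4.1** *Let $M\ge2$, $d\ge K\ell^4$ and $n\ge K\ell^8$. There are a set of at most $n$ points in $\{1,\dots,M\}^d$ and an initial 2-clustering from which the k-means method takes $\Omega(dn^2M^2/\ell^{20})$ steps.*

*Proof.* Let $\mu\ge1$ be the largest power of 3 with $12\cdot88\Lambda^2\mu\le n$. Define $L$ by $3^L=3^r\mu^2$. Then $L\le3\ell$ and $m_L=\mu$. Lemmas 4.1 and 3.1 give at least $3^L=\Omega(dn^2M^2/\Lambda^5)$ steps. ∎

## 5 Lower Bound Construction for Many Clusters

In Section 4 the cluster sizes are fixed, so a center that moves at all moves by at least $1/n$. Smaller motions are possible when the sizes vary. A coordinate of a center can change from $1/N$ to $1/(N+1)$, a distance of about $1/N^2$. We use such motions to run $h$ additional levels of the counter, with $3^h$ close to $n$.

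**5.1 The point set.** Let $\kappa=2^{15}$ and $U=1000\kappa\Lambda^2+1$, and assume that
$$3^h\ge Um_L. \tag{5.1}$$
Put $N=U3^h$. For each vertex $p$, choose an integer $N_p\in[N,N+512)$ with $N_p\equiv2^{\chi(p)}\pmod{512}$.

Each vertex $p$ gets two clusters, $S_p$ and $-S_p$. Call an edge $e$ *fine* if $i(e)\le h$ and *coarse* otherwise. For an endpoint $p$ of $e$, we now set
$$x_{e,p}=\begin{cases}z_p&e\text{ fine},\\ z_p+\xi_{e,p}v_p&e\text{ coarse}.\end{cases}$$
The *packet* of $e=pq$ consists of the four points $\pm x_{e,p}\pm x_{e,q}$. Each has multiplicity $\kappa w_e3^{i(e)}$ if $e$ is fine, and $\kappa w_em_e$ if $e$ is coarse. For a fine edge this multiplicity equals $\kappa f_{e,p}=\kappa f_{e,q}$.

If $p$ holds $e$, the copies of $x_{e,p}\pm x_{e,q}$ belong to $S_p$ and their negatives to $-S_p$. The part in $S_p$ has centroid $x_{e,p}$, so the coordinates of $q$ do not affect the center of $S_p$.

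Split the height of $p$ as $y_p=y_p'+y_p''$. The first part collects the terms of fine edges, and the second those of coarse edges. The bias is counted in $y'_p$ if $i(p)\le h$, and in $y''_p$ otherwise. Note that $3^h$ divides $y_p''$. Let $\nu_p$ be the number of points of coarse packets in $S_p$, and define
$$n_p=N_p+\kappa y_p'+\nu_p,\qquad u_p=m_p\bigl(\kappa y_p''/3^h-U\bigr). \tag{5.2}$$

Let $n_p^0,u_p^0$ be these values when $p$ holds no edge. By (2.2) and (5.1),
$$0<-u_p^0<2Um_p\le N/2\le n_p^0 .$$
We give $S_p$ a permanent *core* of $n_p^0$ points, of which $-u_p^0$ are at $z_p-v_p$ and the rest are at $z_p$. The multiset $X_0$ consists of the cores, their negatives, and the packets. Its coordinates lie in $[-3M,3M]$.

In every state, $S_p$ has $n_p$ points with sum $n_pz_p+u_pv_p$. This holds by definition when $p$ holds no edge. Acquiring an edge $e$ raises $y_p$ by $2f_{e,p}$. If $e$ is fine, it adds $2\kappa f_{e,p}$ points with centroid $z_p$. If $e$ is coarse, its points are counted by $\nu_p$, and by (3.1) it adds $2\kappa m_pf_{e,p}/3^h$ to the coefficient of $v_p$. Both changes agree with (5.2). The centers are therefore $\pm c_p$, where
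$$c_p=z_p+\rho_pv_p,\qquad\rho_p=u_p/n_p .$$

**5.2 The simulation.** We first show that the center encodes the height.

**Lemma 5.1** *Let $\tau_p=-3^h\rho_p/m_p$ and $\eta_p=\kappa\delta_{i(p)}/N$. In every state,*
$$\bigl|\tau_p-(1-\kappa y_p/N)\bigr|\le\eta_p/40 .$$
*Moreover, $0<\tau_p<2$, $|\rho_p|\le2/U$ and $n_p\le2N$.*

*Proof.* Write $\eta=\eta_p$, so that $\eta\le\kappa/U\le1/(1000\Lambda^2)$. Put
$$\gamma'=\kappa y_p'/N,\qquad\gamma''=\kappa y_p''/N,\qquad\theta=(N_p-N+\nu_p)/N .$$
By (2.2), $|\gamma'|+|\gamma''|\le\Lambda\eta$. Also $(N_p-N)/N\le\eta/64$. If $\nu_p\ne0$, then $i(p)\ge h$, and (3.1) and (2.2) give $\nu_p\le2\kappa\Lambda m_p$. By (5.1), $\nu_p/N\le2\Lambda\eta/U\le\eta/500$. Hence $0\le\theta\le\eta/50$.

By (5.2), $n_p=N(1+\gamma'+\theta)$ and $\tau_p=(1-\gamma'')/(1+\gamma'+\theta)$. Therefore
$$\bigl|\tau_p-(1-\gamma'-\gamma'')\bigr|=\frac{|(\gamma'+\gamma'')(\gamma'+\theta)-\theta|}{1+\gamma'+\theta}\le\frac{2\Lambda^2\eta^2+\eta/50}{0.999}\le\frac\eta{40}.$$
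The bounds on $\tau_p$ and $n_p$ follow, and $|\rho_p|=\tau_pm_p/3^h\le2/U$ by (5.1). ∎

**Lemma 5.2** *$X_0$ simulates $G$.*

*Proof.* A point $x$ chooses the center $c$ with the largest *score* $2\langle x,c\rangle-\|c\|^2$. Suppose that the component of $x$ in the coordinates of $p$ is $\pm(z_p+\xi v_p)$, where $\xi\in\{-1,0,1,3\}$. Its score for the center $\pm c_p$ of the same sign is
$$3^r+\|v_p\|^2\rho_p(2\xi-\rho_p). \tag{5.3}$$
This is positive, since $\|v_p\|^2\le3^r$ and $|\rho_p|\le2/U$. Its score for the opposite center is negative, as is its score for any center orthogonal to $x$.

Thus core points stay where they are. A point in the packet of $e=pq$ compares (5.3) for $p$ and for $q$. The comparison is the same for all four sign patterns, so in the absence of a tie the whole packet goes to one endpoint.

*There is no tie.* The integers $u_p$ and $\|v_p\|^2$ are odd. Since $\kappa$ divides $\nu_p$, we have $n_p\equiv2^{\chi(p)}\pmod{512}$. So $\rho_p$ and $2\xi-\rho_p$ both have 2-adic valuation $-\chi(p)$, and the second term of (5.3) has valuation $-2\chi(p)$. As $\chi(p)\ne\chi(q)$, the two scores differ.

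*The higher endpoint wins.* If $e$ is fine, then at both endpoints $\xi=0$, $m_p=1$ and $\|v_p\|=1$. The endpoint with smaller $\tau_p$ wins.

If $e$ is coarse, the second term of (5.3) equals
$$-\frac{2\,\xi_{e,p}m_p\|v_p\|^2}{3^h}\cdot\tau_p\Bigl(1+\frac{|\rho_p|}{2\xi_{e,p}}\Bigr).$$
Both endpoints have unit $3^h$, so by (3.2) the first factor is the same for both. The endpoint with smaller $\tau_p(1+|\rho_p|/(2\xi_{e,p}))$ wins. This quantity differs from $\tau_p$ by at most $2/U=2\eta_p/\kappa$.

In either case, by Lemma 5.1, the winner minimizes a quantity that is within $\eta_p/10$ of $1-\kappa y_p/N$. Both $\eta_p$ and $\eta_q$ are at most $\kappa\delta_{i(e)}/N$. Hence $p$ wins whenever $y_p-y_q>\delta_{i(e)}$. ∎

**Theorem 5.1** *Let $M\ge2$, $d\ge K\ell^4$ and $n\ge K\ell^{20}$. There are a set of at most $n$ points in $\{1,\dots,M\}^d$ and an initial clustering with $k=O(\ell^4)$ clusters from which the k-means method takes $\Omega(dn^3M^2/\ell^{56})$ steps.*

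*Proof.* Let $h$ be the largest integer with $48\Lambda U3^h\le n$, and let $\mu$ be the largest power of 3 with $U\mu\le3^h$. Then $3^h=\Theta(n/\Lambda^3)$ and $\mu=\Theta(n/\Lambda^5)$, and $\mu\ge1$ by the assumption on $n$.

Define $L$ by $3^L=3^{h+r}\mu^2$. Then $L\le3\ell$ and $m_L=\mu$, so (5.1) holds. There are at most $2\Lambda$ clusters, each of size at most $2N$, so $|X_0|\le4\Lambda N\le n/12$. Lemmas 5.2 and 3.1 give at least $3^L=\Omega(dn^3M^2/\Lambda^{14})$ steps. ∎

Taking $M=2$ gives the following.

**Corollary 5.1** *On at most $n$ distinct binary vectors of length $O(\log^4n)$, with $O(\log^4n)$ centers, the k-means method can take $n^3/\log^{O(1)}n$ steps.*

**Remark.** Har-Peled and Sadri conjectured that their bound $O(kn^2\Delta^2)$ for a variant that moves one point at a time also holds for the k-means method. This was refuted for general real inputs in [1]. In Corollary 5.1 we have $\Delta^2\le d$, so the conjectured bound fails by a factor of nearly $n$ even on binary data.

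## 6 Upper Bounds

In this section we show that Theorem 4.1 is tight up to its logarithmic factor. For completeness, we also prove the $O(dn^4M^2)$ bound, by the argument of [6].

We use the standard identity $\psi(S,z)-\psi(S,c(S))=|S|\,\|z-c(S)\|^2$, valid for every finite nonempty $S$ and every point $z$ [7]. It implies that a step from $\mathcal S$ to $\mathcal S'$ satisfies
$$\phi(\mathcal S)-\phi(\mathcal S')\ge\sum_{j:\,S_j'\neq\emptyset}|S_j'|\,\|c(S_j')-c(S_j)\|^2. \tag{6.1}$$
It also implies that every clustering costs at most $\Phi=\psi(X,c(X))\le dnM^2$.

**Theorem 6.1** *On a set of $n$ points in $\{1,\dots,M\}^d$, the k-means method takes $O(dn^4M^2)$ steps. If $k=2$, it takes $O(dn^2M^2)$ steps.*

*Proof.* Every step but the last moves some center. A coordinate of that center changes by at least $1/(|S_j||S_j'|)$, so by (6.1) the cost drops by at least $1/n^3$. This gives the first bound.

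Now let $k=2$ and disregard the last step. Write $n_1,n_2$ and $c_1,c_2$ for the sizes and centers before a step, and use primes for their values after it. If the sizes do not change, some center $c_j$ moves by at least $1/n_j$, and the cost drops by at least $1/n$. There are at most $dn^2M^2$ such steps.

For the other steps, consider the nondecreasing quantity
$$\Gamma=\Phi-\phi(\mathcal S)=\frac{n_1n_2}{n}\|c_1-c_2\|^2 .$$
A step is taken only if $c_1\ne c_2$. In that case $\|c_1-c_2\|\ge1/(n_1n_2)$, so $1/n^3\le\Gamma\le dnM^2$.

Suppose that $n_1'=n_1+a$ with $a\ne0$. The sum of all points is unchanged, so
$$n_1'(c_1'-c_1)+n_2'(c_2'-c_2)=a(c_2-c_1).$$
By the Cauchy–Schwarz inequality and (6.1), the cost drops by at least $\|c_1-c_2\|^2/n\ge\Gamma/n^2$. The step therefore multiplies $\Gamma$ by at least $1+1/n^2$, and there are $O(n^2\log(dn^4M^2))$ such steps. Since $n\le M^d$, this is $O(dn^2\log M)$. ∎

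## 7 Conclusions

When $n$ and $d$ are at least polylogarithmic in $ndM$, the worst case of the k-means method on the grid with two centers is $dn^2M^2$, up to polylogarithmic factors. Polylogarithmically many centers make it slower by a factor of nearly $n$. In particular, no upper bound $O(d^an^bM^c)$ valid for all grid inputs and all $k$ can have $a<1$, $b<3$ or $c<2$. We leave the following questions open.

1. We have not determined the exponent of $n$ for general $k$, which lies between 3 and 4. Our construction stops at 3 because a fine packet of level $h$ already contains nearly $n$ points.
2. Can a constant number of centers force substantially more than $dn^2M^2$ steps?
3. Can the logarithmic factor in Theorem 4.1 be removed?

**7.1 Dimension and initialization.** Some lower bound on $d$ is unavoidable, since $n$ distinct binary vectors need $d\ge\log_2n$. Our lower bounds do not cover fixed dimension or a random initial clustering, and better upper bounds may hold in those settings.

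**7.2 Similar results.** Gadgets that restart smaller gadgets underlie the lower bounds of [1, 13], and that of Manthey and van Rhijn [10] for the Hartigan–Wong method. Exponentially long counters in symmetric threshold networks are older [4, 5, 11]. The sign iteration that two centers perform on symmetric data in Section 4 also appears in Kwak's algorithm for $L_1$ principal components [8]. Linear lower bounds on the line are due to Dasgupta [3] and to Har-Peled and Sadri [6], whose construction uses two centers. The new ingredients here are the counter whose total overhead is polynomial in its depth, and the use of cluster sizes to store its low levels.

## References

[1] D. Arthur and S. Vassilvitskii. How slow is the k-means method? In *Proc. 22nd Annu. Sympos. Comput. Geom.*, pages 144–153, 2006.

[2] J. Blömer, C. Lammersen, M. Schmidt, and C. Sohler. Theoretical analysis of the k-means algorithm – a survey. arXiv:1602.08254, 2016.

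[3] S. Dasgupta. How fast is k-means? In *Proc. 16th Annu. Conf. Comput. Learn. Theory*, page 735, 2003.

[4] E. Goles and J. Olivos. The convergence of symmetric threshold automata. *Information and Control*, 51:98–104, 1981.

[5] A. Haken and M. Luby. Steepest descent can take exponential time for symmetric connection networks. *Complex Systems*, 2:191–196, 1988.

[6] S. Har-Peled and B. Sadri. How fast is the k-means method? In *Proc. 16th ACM-SIAM Sympos. Discrete Algorithms*, pages 877–885, 2005. Also *Algorithmica*, 41:185–202, 2005.

[7] T. Kanungo, D. M. Mount, N. S. Netanyahu, C. D. Piatko, R. Silverman, and A. Y. Wu. A local search approximation algorithm for k-means clustering. In *Proc. 18th Annu. Sympos. Comput. Geom.*, pages 10–18, 2002.

[8] N. Kwak. Principal component analysis based on L1-norm maximization. *IEEE Trans. Pattern Anal. Mach. Intell.*, 30:1672–1680, 2008.

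[9] S. Lloyd. Least squares quantization in PCM. *IEEE Trans. Inform. Theory*, 28:129–137, 1982.

[10] B. Manthey and J. van Rhijn. Worst-case and smoothed analysis of the Hartigan–Wong method for k-means clustering. arXiv:2309.10368, 2023.

[11] P. Orponen. The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 8:403–415, 1996.

[12] J. M. Phillips. L10: k-means clustering. Data Mining lecture notes, University of Utah.

[13] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*, 45:596–616, 2011.
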